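# Covariance estimation without sparsity in a non-linear mixed-effects model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In high-dimensional non-linear marginal mixed-effects models, the known rates for the covariance matrix of the random effects require a sparse regression vector. We ask whether sparsity is needed. For the logistic growth model observed at $m$ times, the answer depends on the arithmetic of these times, measured from the inflection point. If they are commensurable, the rate $n^{-1/2}$ is attainable with no sparsity. If they are linearly independent over $\mathbb Q$, it is not. For almost every choice of times, the minimax rate over designs is $n^{-1/2}\exp\{(\log n)^{1/(2m-1)+o(1)}\}$ at every sparsity level above $n^{1/2+\eta}$, and a posterior distribution that ignores the covariates attains it. For $m=2$ and a dense $G_\delta$ set of times, no polynomial rate is possible without sparsity. The upper bounds assume that the random effects are not tangent to the mean curve.

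## 1. Introduction

A mixed-effects model splits the variability between individuals into a part explained by covariates and a remainder, described by the covariance matrix $\Gamma$ of the random effects. When the $p$ covariates outnumber the $n$ individuals, $\Gamma$ is usually estimated together with a sparse regression vector. Jeong and Ghosal (2021) and Li, Cai and Li (2022) analyse this approach in linear models. Naveau, Delattre and Sansonnet (2024) treat non-linear marginal models, with logistic growth as their example. Their spike-and-slab posterior recovers $\Gamma$ at the rate $\sqrt{s_0\log(p)/n}$, provided that the number $s_0$ of active covariates satisfies $s_0\log p=o(n)$.

We ask whether $\Gamma$ requires any sparsity. In a linear model with repeated measurements it often does not, because the fixed effects can be projected out individual by individual. In a non-linear model the means lie on a curved set, and one faces an incidental parameter problem (Neyman and Scott, 1948).

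Several lines of work bear on this problem. Functional differencing looks for moment conditions that are free of the individual parameters, but informative conditions need not exist (Bonhomme, 2012; Bonhomme, Jochmans and Weidner, 2026). For means on an algebraic hypersurface, adjusted least squares estimates a scalar noise variance consistently; see Usevich and Markovsky (2016), who also present the work of Kukush, Markovsky, Van Huffel and Shklyar. In non-linear errors-in-variables regression, Taupin (2001) obtains parametric rates for special regression functions and slower rates in general. For Gaussian mixtures whose means are merely bounded, the available rates for the common covariance are logarithmic (see Bariletto et al., 2026).

For the logistic model with no sparsity, we prove the following.

| Times, measured from the inflection point | Minimax risk for $\Gamma$ |
|---|---|
| commensurable | of order $n^{-1/2}$ |
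| linearly independent over $\mathbb Q$ | not $O(n^{-1/2})$ |
| almost every choice | $n^{-1/2}\exp\{(\log n)^{1/(2m-1)+o(1)}\}$ |
| a dense $G_\delta$ set, for $m=2$ | not $O(n^{-\epsilon})$ for any $\epsilon>0$ |

The first line adapts adjusted least squares to a covariance matrix. The other three are the main contribution. To our knowledge, this dependence on the sampling times has not been noticed before.

The proofs rest on determining how small an entire function can be along the mean curve. The closest results concern polynomials of degree $N$ on an exponential curve in $\mathbb C^m$. For typical frequencies, their smallest relative size is $\exp\{-\Theta(N^m\log N)\}$ (Coman and Poletsky, 2010; Kadyrov and Lawrence, 2016). Coman and Poletsky also found an exceptional dense $G_\delta$ set of frequencies. In our problem the constraint is on variance rather than degree, and the exponent $m$ becomes $2m-1$.

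Section 2 introduces the model, the prior and the assumptions. Section 3 states the results and gives examples, and Section 4 concludes. The theorems are proved in Section 5 and the lemmas in the appendices.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\nabla Q$ for a Jacobian matrix and $\nabla^jP$ for the array of derivatives of order $j$. The Hellinger distance is given by $h^2(g,g')=\int(\sqrt g-\sqrt{g'})^2$. Positive constants $c,C$ may change from line to line. They depend on the fixed ingredients of the model and on fixed exponents, but never on $n$, $p$, $N$, the covariates or the unknown parameters.

## 2. Model description

### 2.1 Non-linear marginal mixed-effects model

We consider the model of Naveau et al. (2024) with a balanced design. All individuals are observed at the same distinct times $t_1,\dots,t_m$, where $m\ge2$, and
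$$
Y_i=F(\varphi_i)+Z\xi_i+\varepsilon_i,\qquad \varphi_i=X_i\beta\in\mathbb R^q,\qquad 1\le i\le n. \tag{1}
$$
Here $F(\varphi)=(f(\varphi,t_j))_{j\le m}$ is known and continuous, and $Z\in\mathbb R^{m\times r}$ has rank $r$. The matrix $X_i\in\mathbb R^{q\times qp}$ contains the $p>n$ covariates of individual $i$. The vectors $\xi_i\sim\mathcal N_r(0,\Gamma)$ and $\varepsilon_i\sim\mathcal N_m(0,\sigma^2I_m)$ are independent, and $\sigma^2>0$ is known.

The $\varphi_i$ lie in a known compact set $\Phi$. The matrix $\Gamma$ lies in the set $\mathcal H_0$ of symmetric matrices with spectrum in a known interval $[\underline\rho,\overline\rho]$, where $0<\underline\rho<\overline\rho$. We denote the true values by $\beta_0,\Gamma_0$ and the corresponding expectation by $\mathbb E_0$. The minimax risk at sparsity $s\ge1$ is
$$
R_n(s)=\sup_{X_1,\dots,X_n}\ \inf_{\widehat\Gamma}\ \sup_{\beta_0,\Gamma_0}\mathbb E_0\|\widehat\Gamma-\Gamma_0\|_F ,
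$$
where $\beta_0$ has at most $s$ non-zero entries, all $X_i\beta_0$ lie in $\Phi$, and $\Gamma_0\in\mathcal H_0$. Taking $s=qp$ imposes no sparsity.

**Example (logistic model).** Throughout, the *logistic model* is the case $q=1$ with
$$
f(\varphi,t)=\frac{A}{1+e^{(t-t_0)\varphi}},\qquad \Phi=[\varphi_-,\varphi_+],\quad 0<\varphi_-<\varphi_+ ,
$$
where $A>0$ and $t_0$ are known and $\tau_j:=|t_j-t_0|>0$. After dividing the data by $A$, replacing $Y_{ij}$ by $1-Y_{ij}$ when $t_j>t_0$, and rescaling $\varphi$, it takes the form
$$
F_j(\varphi)=(1+e^{-\tau_j\varphi})^{-1},\qquad \tau_1=1. \tag{2}
$$
This reduction changes $Z$, $\sigma$ and $\Phi$. It leaves $\Gamma$ and the assumptions below unchanged, and we use it in all proofs.

### 2.2 Prior specification

Let $\phi_\Gamma$ be the density of $\mathcal N_m(0,\Delta_\Gamma)$, where $\Delta_\Gamma=Z\Gamma Z^\top+\sigma^2I_m$. For a measure $\mu$ on $\Phi$, put
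$$
p_{\mu,\Gamma}(y)=\int\phi_\Gamma(y-F(\varphi))\,d\mu(\varphi).
$$
If $\mu_n$ is the empirical distribution of the true $\varphi_i$, the average density of the observations is $\bar p=p_{\mu_n,\Gamma_0}$.

In the logistic model, our prior draws the $\varphi_i$ independently from
$$
\mu=\sum_{l=1}^{k_n}\pi_l\delta_{x_l},\qquad k_n=\lceil(\log n)^2\rceil .
$$
The atoms $x_l$ are uniform on $\Phi$, the weights are uniform on the simplex, and $\Gamma$ follows an inverse-Wishart law restricted to $\mathcal H_0$, all independently. The posterior $\Pi(\cdot\mid Y^{(n)})$ of $(\mu,\Gamma)$ has density proportional to $\prod_ip_{\mu,\Gamma}(Y_i)$ with respect to the prior. The true $\varphi_i$ remain arbitrary and non-random.

### 2.3 Assumptions

The first assumption says that the means satisfy a polynomial relation which the random effects disturb.

**Assumption 1.** There is a vector-valued polynomial $Q$ on $\mathbb R^m$ such that, for all $y\in F(\Phi)$, $Q(y)=0$ and $\nabla Q(y)Z$ has rank $r$.

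The next two concern the logistic model.

**Assumption 2.** For every $\varphi\in\Phi$, the vector $F'(\varphi)$ lies outside the column space of $Z$.

**Assumption 3.** For each $\epsilon>0$ there is $c_\epsilon>0$ such that $|k\cdot\tau|\ge c_\epsilon\|k\|^{-(m-1)-\epsilon}$ for all $k\in\mathbb Z^m\setminus\{0\}$.

Assumption 3 holds for Lebesgue-almost every $\tau$, by the Borel–Cantelli lemma. It also holds when the $\tau_j$ are algebraic and linearly independent over $\mathbb Q$ (Schmidt, 1970).

## 3. Posterior contraction and minimax results

### 3.1 Parametric rate

**Theorem 1 (Algebraic case).** *In model (1), under Assumption 1, there is an estimator depending only on $Y^{(n)}$ such that*
$$
\sup_{\varphi_1,\dots,\varphi_n\in\Phi,\ \Gamma_0\in\mathcal H_0}\mathbb E_0\|\widehat\Gamma-\Gamma_0\|_F\le Cn^{-1/2}.
$$

### 3.2 Posterior contraction rates

When the $\tau_j$ are linearly independent over $\mathbb Q$, no non-zero polynomial vanishes on the logistic curve. Approximate relations can still be used.

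**Theorem 2 (Contraction rate).** *In the logistic model, under Assumptions 2 and 3, for every $\kappa>1/(2m-1)$ and all large $n$,*
$$
\sup_{\varphi_1,\dots,\varphi_n\in\Phi,\ \Gamma_0\in\mathcal H_0}
\mathbb E_0\,\Pi\Big(\|\Gamma-\Gamma_0\|_F>n^{-1/2}e^{(\log n)^\kappa}\ \Big|\ Y^{(n)}\Big)\le\frac2n .
$$
*Under Assumption 1 instead, the same bound holds with radius $Cn^{-1/2}(\log n)^2$.*

No condition is placed on $p$, $s_0$ or the covariates beyond $\varphi_i\in\Phi$. The rate improves on $\sqrt{s_0\log(p)/n}$ by a power of $n$ whenever $s_0\log p$ exceeds a positive power of $n$.

### 3.3 Minimax rates

**Theorem 3 (Independent times).** *Consider the logistic model.*

*(i) If $\tau_1,\dots,\tau_m$ are linearly independent over $\mathbb Q$ and $s_n/\sqrt n\to\infty$, then $\sqrt n\,R_n(s_n)\to\infty$.*

*(ii) If Assumptions 2 and 3 hold and $s_n\ge n^{1/2+\eta}$ for some $\eta>0$, then*
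$$
R_n(s_n)=n^{-1/2}\exp\Big\{(\log n)^{\frac1{2m-1}+o(1)}\Big\},
$$
*and the posterior mean attains this rate.*

Thus, at the precision of (ii), knowing that $\beta_0$ has only $n^{1/2+\eta}$ non-zero entries brings no gain in the worst case. The next result shows that Assumption 3 cannot be weakened to linear independence.

**Theorem 4 (Exceptional times).** *Consider the logistic model with $m=2$, and fix all its ingredients except $t_2$. For a dense $G_\delta$ set of values of $t_2$, the following holds. For every $\epsilon>0$ there are infinitely many $n$ such that*
$$
R_n(s)\ge n^{-\epsilon}\,\frac sn\qquad\text{for all }1\le s\le n .
$$

The lower bounds use a design made of an intercept and one indicator per individual. When $s\ge n$, the same proofs apply to every covariate matrix of rank $n$.

### 3.4 Examples

**Random intercept.** In the original coordinates, let $Z=(1,\dots,1)^\top$. We have
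$$
F_j'(\varphi)=-\frac{A(t_j-t_0)}{4\cosh^2((t_j-t_0)\varphi/2)} .
$$
The function $x\mapsto x/\cosh^2x$ is odd, and strictly log-concave on $(0,\infty)$, so it takes each value at most twice. Assumption 2 therefore holds if $m\ge3$, or if there are times on both sides of $t_0$.

**Commensurable times.** Suppose that the $\tau_j$ are proportional to positive integers $a_j$. In the coordinates (2), the polynomials
$$
Q_j(y)=y_j^{a_1}(1-y_1)^{a_j}-y_1^{a_j}(1-y_j)^{a_1},\qquad 2\le j\le m,
$$
vanish on the curve. There, $\nabla Q_j$ is a positive multiple of the gradient of $a_1\operatorname{logit}y_j-a_j\operatorname{logit}y_1$. The kernel of $\nabla Q$ is thus spanned by $F'(\varphi)$, and Assumption 2 implies Assumption 1.

For instance, take a random intercept and two visits, at $t_0-1$ and $t_0+\alpha$. Without sparsity, the minimax rate is $n^{-1/2}$ if and only if $\alpha>0$ is rational. For $\alpha=\sqrt2$ it is $n^{-1/2}\exp\{(\log n)^{1/3+o(1)}\}$.

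**Three individual parameters.** Let the asymptote, the growth rate and the inflection time all vary between individuals, with the first two bounded away from zero. Take a random intercept and four equally spaced times, indexed by $j=0,\dots,3$. The means satisfy $1/y_j=a+b\rho^j$, with $b\ne0$ and $0<\rho\ne1$.

Put $d_j=1/y_{j+1}-1/y_j$. Then $d_0d_2-d_1^2$ vanishes on $F(\Phi)$, and its derivative there in the direction $Z$ is $-b^3\rho^2(\rho+1)(\rho-1)^4\neq0$. Assumption 1 holds with $Q=(y_0y_1y_2y_3)^2(d_0d_2-d_1^2)$, so Theorem 1 applies.

## 4. Conclusion

For commensurable times, and for almost all others, the covariance matrix in the logistic model can be estimated at a parametric or nearly parametric rate without estimating $\beta$. For typical times the loss relative to $n^{-1/2}$ exceeds every power of $\log n$, and each additional visit lowers its exponent.

Our results have several limits. They concern balanced designs and compact parameter sets, and they leave the $o(1)$ term in Theorem 3 undetermined. For $s<n$ the lower bounds are worst-case in the covariates, so favourable designs may do better. Finally, times that satisfy some rational relations without being commensurable are covered only when Assumption 1 holds.

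## 5. Proofs of main theorems

In Lemmas 1 and 2, $\mu,\mu'$ are probability measures on $\Phi$, the matrices $\Gamma,\Gamma'$ belong to $\mathcal H_0$, and $\omega=\|\Gamma'-\Gamma\|_F$. Let $M_d(\mu,\Gamma)$ be the vector of moments of $p_{\mu,\Gamma}$ of order at most $d$. By Cauchy–Schwarz, any densities $g,g'$ satisfy
$$
\Big\|\int P\,(g'-g)\Big\|\le h(g,g')\Big(2\int\|P\|^2(g+g')\Big)^{1/2}. \tag{3}
$$
Lemmas 1 to 6 are proved in Appendix A.

### 5.1 Proof of Theorem 1

**Lemma 1.** *For each $\omega_0>0$ there exist $d$ and $c>0$ such that $\omega\ge\omega_0$ implies both $\|M_d(\mu',\Gamma')-M_d(\mu,\Gamma)\|\ge c$ and $h(p_{\mu',\Gamma'},p_{\mu,\Gamma})\ge c$.*

**Lemma 2.** *Let $B\ge1$ and $0\le\epsilon\le1$. Let $Q$ be a vector-valued polynomial with real coefficients such that*
$$
\begin{aligned}
&\|Q(y)\|\le Be^{\|y\|} &&(y\in\mathbb C^m),\\
&\|Q(y)\|\le\epsilon,\quad \|\nabla Q(y)Zv\|\ge\|v\| &&(y\in F(\Phi),\ v\in\mathbb R^r).
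\end{aligned}\tag{4}
$$
*Then there are matrix-valued polynomials $P_\Gamma$ of degree at most $4\deg Q$, satisfying $\|P_\Gamma(y)\|_F\le CB^4e^{4\|y\|}$, such that*
$$
\omega\le\Big\|\int P_\Gamma\,(p_{\mu',\Gamma'}-p_{\mu,\Gamma})\Big\|_F+CB^4(\epsilon+\omega^2).
$$
*The constant $C$ does not depend on $Q$.*

*Proof of Theorem 1.* A multiple of the polynomial in Assumption 1 satisfies (4) with $\epsilon=0$ and some fixed $B$. The coefficients of $P_\Gamma$ are bounded uniformly in $\Gamma$. Hence, for all $d\ge4\deg Q$,
$$
\omega\le C\|M_d(\mu',\Gamma')-M_d(\mu,\Gamma)\|+C\omega^2 .
$$
The last term can be absorbed when $\omega\le1/(2C)$, and Lemma 1 handles larger $\omega$. For some fixed $d$, we therefore have in all cases
$$
\omega\le C\|M_d(\mu',\Gamma')-M_d(\mu,\Gamma)\|. \tag{5}
$$
The vector $\widehat M$ of empirical moments has mean $M_d(\mu_n,\Gamma_0)$, and its entries have variance $O(1/n)$. Let $(\widehat\mu,\widehat\Gamma)$ be the first point of a fixed dense sequence that minimises $\|M_d(\mu,\Gamma)-\widehat M\|$ to within $n^{-1/2}$. By (5),
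$$
\|\widehat\Gamma-\Gamma_0\|_F\le C\big(2\|\widehat M-M_d(\mu_n,\Gamma_0)\|+n^{-1/2}\big).
$$
Taking expectations concludes the proof. ∎

### 5.2 Proof of Theorem 2

From now on we work in the logistic model. The main step is the following construction.

**Lemma 3.** *Grant Assumptions 2 and 3, and let $1<\gamma<2m-1$. For every large integer $N$, some polynomial $Q$ satisfies (4) with $B=N^{CN}$ and $\epsilon=e^{-N^\gamma}$.*

We also need contraction towards the average density. Results of this kind are known for Gaussian mixtures with non-random means (Zhang, 2009; Ignatiadis and Kankanala, 2026). We include a proof for our prior.

**Lemma 4.** *Let $\epsilon_n=n^{-1/2}(\log n)^2$. For large $n$, uniformly in the true parameters,*
$$
\mathbb E_0\,\Pi\big(h(p_{\mu,\Gamma},\bar p)>\epsilon_n\mid Y^{(n)}\big)\le2/n .
$$

*Proof of Theorem 2.* By Lemma 4, it suffices to bound $\omega=\|\Gamma-\Gamma_0\|_F$ when $h(p_{\mu,\Gamma},\bar p)\le\epsilon_n$. Under Assumption 1, inequalities (3) and (5) give $\omega\le C\epsilon_n$.

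Now grant Assumptions 2 and 3. Choose $\gamma\in(1,2m-1)$ and $\kappa'$ with $1/\gamma<\kappa'<\min(\kappa,1)$. We may assume that $\omega>n^{-1/2}$. By Lemma 1, $\omega$ is smaller than any prescribed constant once $n$ is large.

Apply Lemmas 2 and 3 with $N=\lceil(2\log(1/\omega))^{1/\gamma}\rceil$, so that $e^{-N^\gamma}\le\omega^2$. Together with (3), they give
$$
\omega\le N^{CN}(\epsilon_n+\omega^2).
$$
For small $\omega$ we have $N^{CN}\le\exp\{(\log(1/\omega))^{\kappa'}\}\le1/(2\omega)$. Hence, for large $n$,
$$
\omega\le2\epsilon_ne^{(\log n)^{\kappa'}}\le n^{-1/2}e^{(\log n)^\kappa}.\qquad∎
$$

### 5.3 Proof of Theorem 3

Let $e_1$ be the first basis vector of $\mathbb R^r$. For $0\le\lambda\le\lambda_0$, with $\lambda_0$ a small constant, put $\Gamma^{(\lambda)}=\underline\rho I_r+\lambda e_1e_1^\top\in\mathcal H_0$. Let $p_*=\phi_{\Gamma^{(0)}}(\cdot-F(\varphi_-))$. For a real function $g\in L^2(p_*)$, with norm $\|g\|_*$, define
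$$
P_g(y)=\int g(x)\,\phi_{\Gamma^{(0)}}(x-y)\,dx,\qquad |g|_\Phi=\max_{y\in F(\Phi)}|P_g(y)| .
$$
The function $P_g$ is entire, and Cauchy–Schwarz gives
$$
|P_g(y)|\le\|g\|_*\,e^{C(1+\|y\|^2)},\qquad y\in\mathbb C^m. \tag{6}
$$
With $\xi\sim\mathcal N(0,1)$, set
$$
D_\lambda(g)=\max_{y\in F(\Phi)}\big|\mathbb E\,P_g(y+\sqrt\lambda\,\xi Ze_1)-P_g(y)\big| .
$$
This is the largest change in the mean of $g(Y_i)$ when $\Gamma^{(0)}$ is replaced by $\Gamma^{(\lambda)}$. For each fixed $J\ge1$, Taylor's formula gives
$$
D_\lambda(g)\le C\sum_{j=1}^{J-1}\lambda^j\max_{F(\Phi)}\|\nabla^{2j}P_g\|+C\lambda^J\|g\|_* . \tag{7}
$$
Here the remainder is controlled by (6) and Cauchy's estimates, and it is integrable because $\lambda_0$ is small. The constants in (6) and (7) do not depend on $\tau$, since $F(\Phi)\subset[0,1]^m$.

The next lemma obtains least favourable priors by duality, in the spirit of Polyanskiy and Wu (2019).

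**Lemma 5.** *Let $1\le s\le n$ and $0<\lambda\le\lambda_0$. Suppose that*
$$
D_\lambda(g)\le\frac{s}{16n}|g|_\Phi+\frac1{8\sqrt n}\|g\|_*\qquad\text{for all }g\in L^2(p_*).
$$
*Then $R_n(s)\ge\lambda/6$.*

With $J=1$ in (7), this already gives $R_n(s)\ge cn^{-1/2}$ for all times. For independent times we can do better, because smallness on the curve spreads to a neighbourhood of it.

**Lemma 6.** *Let the $\tau_j$ be linearly independent over $\mathbb Q$, and put*
$$
T_N=1+2\pi\big/\min\{|k\cdot\tau|:\ k\in\mathbb Z^m,\ 0<\|k\|_\infty\le N\}.
$$
*Then, for all $N\ge1$ and $g\in L^2(p_*)$,*
$$
\max_{F(\Phi)}\|\nabla^2P_g\|\le C\big(e^{NT_N^2}|g|_\Phi+e^{-cN}\|g\|_*\big).
$$

*Proof of Theorem 3.* Since $R_n$ is non-decreasing, we may assume for the lower bounds that $s_n\le n$ and $\eta\le1/2$. By Lemma 6 and (7) with $J=2$, there are constants $c_1,C_1$ such that
$$
D_\lambda(g)\le C_1\lambda e^{NT_N^2}|g|_\Phi+C_1\lambda\,(e^{-c_1N}+\lambda)\|g\|_* .
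$$
Take $\lambda=e^{c_1N}/(16C_1\sqrt n)$. Lemma 5 yields $\sqrt n\,R_n(s_n)\ge ce^{c_1N}$, provided that
$$
e^{c_1N+NT_N^2}\le s_n/\sqrt n\qquad\text{and}\qquad\lambda\le\min(\lambda_0,e^{-c_1N}). \tag{8}
$$
In case (i), condition (8) holds for each fixed $N$ once $n$ is large. As $N$ is arbitrary, (i) follows.

In case (ii), fix $\gamma>2m-1$. Assumption 3 gives $c_1N+NT_N^2\le N^\gamma$ for large $N$. So (8) holds for large $n$ with $N=\lfloor(\eta\log n)^{1/\gamma}\rfloor$, and
$$
R_n(s_n)\ge cn^{-1/2}\exp\{c(\log n)^{1/\gamma}\}.
$$
Conversely, $\mathcal H_0$ is bounded, so Theorem 2 bounds the risk of the posterior mean by $n^{-1/2}e^{(\log n)^\kappa}+C/n$ for every design. Let $\gamma\downarrow2m-1$ and $\kappa\downarrow1/(2m-1)$. ∎

### 5.4 Proof of Theorem 4

We treat each side of $t_0$ separately, so that (2) holds with $\tau=(1,\alpha)$ and only $\alpha>0$ varies. Fix an integer $J\ge2$ and a rational $\alpha_0>0$ with denominator $d$. Suppose that $\eta=|\alpha-\alpha_0|$ is positive and small. Constants may depend on $J$ and $\alpha_0$, but not on $\eta$.

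Let $\mathcal U$ be a compact neighbourhood of $\Phi$ in the open right half-plane, and put
$$
\mathsf P(z,w)=P_g\big((1+e^{-z})^{-1},(1+e^{-\alpha z-w})^{-1}\big).
$$
By (6), this function is holomorphic and bounded by $C\|g\|_*$ for $z\in\mathcal U$ and $|w|\le c$. Moreover,
$$
\mathsf P\big(z,2\pi\mathrm i\,dl(\alpha-\alpha_0)\big)=P_g\big(F(z+2\pi\mathrm i\,dl)\big),\qquad 0\le l<J. \tag{9}
$$

We first bound the right side. Let $\mathcal K=\bigcup_{0\le l<J}(\mathcal U+2\pi\mathrm i\,dl)$. For $\alpha=\alpha_0$, the poles of $F$ form a discrete set. Exhaust its complement by relatively compact domains $\mathcal O\supset\mathcal K$. Planar Brownian motion almost surely hits $\Phi$ and misses a given countable set. The harmonic measure of $\Phi$ in $\mathcal O\setminus\Phi$ therefore increases to $1$, uniformly on $\mathcal K$ by Dini's theorem. Fix $\mathcal O$ so that this measure is at least $J/(J+1)$ on $\mathcal K$.

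For small $\eta$, the map $F$ is uniformly bounded on $\overline{\mathcal O}$. The two-constants theorem and the weighted arithmetic–geometric mean inequality give
$$
\max_{\mathcal K}|P_g\circ F|\le C|g|_\Phi^{J/(J+1)}\|g\|_*^{1/(J+1)}\le CS,\qquad S:=\eta^{-1}|g|_\Phi+\eta^J\|g\|_* .
$$

Now interpolate $\mathsf P(z,\cdot)$ at the $J$ nodes in (9). On $|w|\le\eta$, the Lagrange basis polynomials are bounded by $C$, and Hermite's formula bounds the remainder by $C\eta^J\|g\|_*$. Hence $|P_g|\le CS$ on the complex ball of radius $c\eta$ around each point of $F(\Phi)$. Cauchy's estimates and (7) then give, for $\lambda\le\eta^2$,
$$
D_\lambda(g)\le C\lambda\eta^{-2}S=C\lambda\big(\eta^{-3}|g|_\Phi+\eta^{J-2}\|g\|_*\big).
$$
Take $n=\lfloor\eta^{-2J}\rfloor$ and $\lambda=c\eta^3s/n$ with $c$ small. Lemma 5 applies, and $n^{-2/J}\sim\eta^4$ as $\eta\to0$. For small $\eta$ we obtain
$$
n\ge J\qquad\text{and}\qquad R_n(s)\ge n^{-2/J}s/n\quad(1\le s\le n). \tag{10}
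$$
So every positive rational has a punctured neighbourhood in which each $\alpha$ satisfies (10) for some $n$. The union of these neighbourhoods is open and dense. By Baire's theorem, the intersection of these unions over $J\ge2$ is a dense $G_\delta$ set, and it has the required property. ∎

## Appendix A. Proofs of technical lemmas

### A.1 Proof of Lemma 1

The moment generating function of $p_{\mu,\Gamma}$ is finite everywhere, and its logarithm is $t^\top\Delta_\Gamma t/2+O(\|t\|)$. The moments therefore determine $\Delta_\Gamma$, and hence $\Gamma$.

With the weak topology on measures, the set of quadruples $(\mu,\Gamma,\mu',\Gamma')$ such that $\omega\ge\omega_0$ is compact. Its closed subsets $\{M_d(\mu,\Gamma)=M_d(\mu',\Gamma')\}$ decrease with $d$ and have empty intersection, so one of them is empty. Continuity gives the first bound, and (3) gives the second. ∎

### A.2 Proof of Lemma 2

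Put $T=Z^\top(\nabla Q)^\top Q$ and $P=TT^\top$. By Cauchy's estimates, $\|P(y)\|_F\le CB^4e^{4\|y\|}$ on $\mathbb C^m$. We use the classical unbiased estimator of a polynomial in a Gaussian mean (see Stefanski, 1989):
$$
P_\Gamma(y)=\int P(y+\mathrm ix)\phi_\Gamma(x)\,dx=e^{-\operatorname{Tr}(\Delta_\Gamma\nabla^2)/2}P(y).
$$
It has the stated degree and growth. With $E=\Gamma'-\Gamma$ and $\mathcal L=\tfrac12\operatorname{Tr}(ZEZ^\top\nabla^2)$,
$$
\int P_\Gamma\,(p_{\mu',\Gamma'}-p_{\mu,\Gamma})=\int(e^{\mathcal L}P)\circ F\,d\mu'-\int P\circ F\,d\mu . \tag{11}
$$

We estimate the terms of $e^{\mathcal L}P$ on $F(\Phi)$. First, $P=O(B^2\epsilon^2)$. Next, let $G=Z^\top(\nabla Q)^\top\nabla Q\,Z$, so that $I_r\preceq G\preceq CB^2I_r$. Since $\nabla T\,Z=G+O(B\epsilon)$,
$$
\mathcal LP=(\nabla T\,Z)E(\nabla T\,Z)^\top+(\mathcal LT)T^\top+T(\mathcal LT)^\top=GEG+O(B^3\epsilon).
$$
Finally, Cauchy's estimates on polydiscs of radius $l$ bound the derivatives of $P$ of order $l\ge1$ by $B^4C^l$. As $\omega$ is bounded, $\sum_{j\ge2}\|\mathcal L^jP\|_F/j!\le CB^4\omega^2$.

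Thus (11) equals $\int(GEG)\circ F\,d\mu'+O(B^4(\epsilon+\omega^2))$. This integral has Frobenius norm at least $\omega$, because
$$
\operatorname{Tr}(EGEG)=\|G^{1/2}EG^{1/2}\|_F^2\ge\omega^2.\qquad∎
$$

### A.3 Proof of Lemma 3

The curve has multivalued equations $w_j=0$. We cut them off outside a long thin tube and restore holomorphy with a weighted $\bar\partial$-estimate. Using a very negative weight to make the correction small is a device of Hörmander and of Bombieri (1970).

Choose $b\in(0,1)$ such that $1+(m-1)b(1+b)>\gamma$, and put
$$
K=N^{(m-1)b},\qquad L=2\lceil N^\gamma\rceil .
$$
Fix a smooth function $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$.

**Step 1: the tube.** Let
$$
\Omega=\{y\in\mathbb C^m:\ |y_j|<N^{2m},\ y_j\notin\{0,1\}\text{ for all }j\}.
$$
This product of planar domains is pseudoconvex. The coordinates $\zeta_j=\log(y_j/(1-y_j))$ identify it with an open subset of $\mathbb C^m/2\pi\mathrm i\mathbb Z^m$. Put
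$$
z=\zeta_1,\qquad w_j=\zeta_j-\tau_j\zeta_1\quad(2\le j\le m).
$$
The point $F(\varphi)$ has coordinates $(z,w)=(\varphi,0)$. The real parts $u=\operatorname{Re}z$ and $\operatorname{Re}w$ are single-valued on $\Omega$.

We claim that the tube $\mathcal T=\{|z|<3K,\ \|w\|<3/N\}$ maps injectively to the quotient. Otherwise there is an integer $0<l<K$ with $\max_j\operatorname{dist}(l\tau_j,\mathbb Z)<1/N$. By Khintchine's transference principle (Cassels, 1957, Chapter V), Assumption 3 implies that, for every $\epsilon>0$,
$$
\max_j\operatorname{dist}(l\tau_j,\mathbb Z)\ge c_\epsilon'\,l^{-1/(m-1)-\epsilon}\qquad(l\ge1).
$$
Since $b<1$, this is a contradiction for large $N$. So $(z,w)$ are single-valued coordinates on $\mathcal T$.

**Step 2: the weight.** On $\Omega$, define
$$
\Psi_0=C_1\sqrt{1+N^2\|\operatorname{Re}w\|^2}+N\big(\sqrt{K^2+u^2}-K\big)+N|u| .
$$
This is a convex function of $\operatorname{Re}\zeta$, so it is plurisubharmonic. On $\mathcal T$, its first term has Levi form at least $cC_1N^2$ in $w$, and its second term has Laplacian at least $N/(32K)$ in $z$.

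Let $\ell(w)=\chi(N\|w\|)\log(N\|w\|)$. This function is plurisubharmonic for $N\|w\|<1/2$, and its Levi form is at least $-CN^2$ elsewhere. Fix $C_1$ so large that $\Psi_0+(2m+2)\ell$ is plurisubharmonic on $\mathcal T\cap\Omega$.

Let $W(z)$ be the function of Lemma B1. It is defined on $\mathcal T\cap\Omega$, because $|1+e^{-z}|=1/|y_1|>N^{-2m}$ there. By the choice of $b$, the Laplacian of $LW$ is at most
$$
CL(\log N)^8K^{-2-b}=o(N/K).
$$
So $\Psi_0-(2m+2)LW$ is also plurisubharmonic on $\mathcal T\cap\Omega$. Set
$$
\Psi=\Psi_0+(2m+2)\max\{\ell(w),-LW(z)\}\quad\text{on }\mathcal T\cap\Omega,
$$
and $\Psi=\Psi_0$ on the rest of $\Omega$. Both entries of the maximum are non-positive, and one of them vanishes as soon as $|z|\ge K$ or $\|w\|\ge1/N$. Hence $\Psi$ is plurisubharmonic on $\Omega$, and $\Psi\le\Psi_0$.

**Step 3: the holomorphic correction.** Let $\vartheta=\chi(|z|/(2K))\,\chi(N\|w\|/2)$. Fix $j\in\{2,\dots,m\}$ and extend $\vartheta w_j$ by zero outside $\mathcal T$.

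On $\mathcal T\cap\Omega$ we have $|d\zeta_l/dy_l|=|2+2\cosh\zeta_l|\le Ce^{C|u|}$ for each $l$. In the coordinates $y$, it follows that $\|\bar\partial(\vartheta w_j)\|\le Ce^{C|u|}$. On the support of this form, $\Psi=\Psi_0\ge N|u|$.

We use Theorem 4.4.2 of Hörmander (1990): if $\Omega$ is pseudoconvex, $\Psi$ is plurisubharmonic, and $\mathsf f$ is a $\bar\partial$-closed $(0,1)$-form with $\int_\Omega\|\mathsf f\|^2e^{-\Psi}<\infty$, then $\bar\partial U=\mathsf f$ has a solution satisfying
$$
\int_\Omega|U|^2e^{-\Psi}(1+\|y\|^2)^{-2}\le\int_\Omega\|\mathsf f\|^2e^{-\Psi}.
$$
Taking $\mathsf f=\bar\partial(\vartheta w_j)$, we obtain $U$ such that $\vartheta w_j-U$ is holomorphic on $\Omega$ and
$$
\int_\Omega|U|^2e^{-\Psi}\le N^C. \tag{12}
$$

For $\varphi\in\Phi$, consider the set $\{|z-\varphi|<c_0,\ \|w\|<e^{-L}/N\}$. If $c_0$ is a small constant, this set lies in $\Omega$, and the change of coordinates from $y$ to $(z,w)$ has bounded derivative and bounded inverse derivative on it. There, $\vartheta=1$, so $U$ is holomorphic, and $\Psi\le CN-(2m+2)L$.

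The set has volume of order $(e^{-L}/N)^{2m-2}$. By (12), the average of $|U|^2$ over it is at most $e^{CN-4L}$. The mean value inequality and Cauchy's estimates give
$$
|U|+\|\nabla U\|\le e^{CN-L}\qquad\text{on }F(\Phi). \tag{13}
$$

**Step 4: passage to a polynomial.** Choose an integer $C_2$ such that $\Psi_0\le C_1+2C_2N\sum_l|\operatorname{Re}\zeta_l|$, and put $\varpi(y)=\prod_ly_l(1-y_l)$. Since
$$
|y_l(1-y_l)|\,e^{|\operatorname{Re}\zeta_l|}\le(1+|y_l|)^2,
$$
we have $|\varpi|^{2C_2N}e^{\Psi}\le N^{CN}$ on $\Omega$. By (12), the holomorphic function
$$
G_j=\varpi^{C_2N}(\vartheta w_j-U)
$$
has norm at most $N^{CN}$ in $L^2(\Omega)$.

Square-integrable holomorphic functions extend across hyperplanes, so $G_j$ is holomorphic on the polydisc of radius $N^{2m}$. Monomials are orthogonal on this polydisc. Hence the coefficient of $y^k$ in $G_j$ has modulus at most $N^{CN}(2N^{-2m})^{|k|}$, where $|k|=\sum_lk_l$.

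Let $Q_j$ be the Taylor polynomial of $G_j$ of total degree $L$, with each coefficient replaced by its real part. For $|k|\le L$ we have $(2N^{-2m})^{|k|}\le(mL)^{-|k|}\le m^{-|k|}/k!$. Therefore
$$
|Q_j(y)|\le N^{CN}e^{\|y\|}\qquad(y\in\mathbb C^m).
$$
The terms of degree above $L$ sum to at most $N^{CN}e^{-L}$ on the polydisc of radius $2$. On $F(\Phi)$, we have $w=0$, and both $\varpi$ and $\nabla w$ are real. By (13), the polynomial $Q=(Q_2,\dots,Q_m)$ thus satisfies
$$
Q=O(N^{CN}e^{-L}),\qquad\nabla Q=\varpi^{C_2N}\nabla w+O(N^{CN}e^{-L})\qquad\text{on }F(\Phi).
$$

The kernel of $\nabla w$ at $F(\varphi)$ is spanned by $F'(\varphi)$. By Assumption 2 and compactness, $\|\nabla w\,Zv\|\ge c\|v\|$ on $F(\Phi)$. Also $\varpi\ge c$ there. Since $N\log N=o(L)$, multiplying $Q$ by a suitable factor $e^{CN}$ gives (4), with $\epsilon=e^{-L/2}\le e^{-N^\gamma}$. ∎

### A.4 Proof of Lemma 4

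Write $k=k_n$. The parameter $\theta=(x,\pi,\Gamma)$ ranges over a compact convex set $\Theta$ of dimension at most $2k+r^2$. The prior has density at least $c$ with respect to the uniform law on $\Theta$. Differentiating the mixture density $p_\theta$ in $\theta$ gives
$$
\begin{aligned}
|p_\theta(y)-p_{\theta'}(y)|&\le Ck\|\theta-\theta'\|_\infty e^{-c\|y\|^2},\\
|\log(p_\theta/p_{\theta'})(y)|&\le Ck\|\theta-\theta'\|_\infty e^{C\|y\|}.
\end{aligned}\tag{14}
$$
Let $\Lambda_n(\theta)=\prod_i(p_\theta/\bar p)(Y_i)$.

*Denominator.* We match moments, as in Ghosal and van der Vaart (2001). By Carathéodory's theorem, some probability measure $\mu^*$ on $\Phi$ with at most $k$ atoms has the same moments as $\mu_n$ up to order $k-1$.

The function $\varphi\mapsto\phi_{\Gamma_0}(y-F(\varphi))/\phi_{\Gamma_0}(y)$ is at least $ce^{-C\|y\|}$ on $\Phi$. It is holomorphic and bounded by $Ce^{C\|y\|}$ on a fixed complex neighbourhood of $\Phi$. By Bernstein's approximation theorem, it is within $Ce^{C\|y\|-ck}$ of a polynomial of degree $k-1$ on $\Phi$. Consequently,
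$$
|\log(p_{\mu^*,\Gamma_0}/\bar p)(y)|\le Ce^{C\|y\|-ck}.
$$
Let $\theta^*$ represent $(\mu^*,\Gamma_0)$, and put $\mathcal D=\theta^*+n^{-3}(\Theta-\theta^*)$. Then $\Pi(\mathcal D)\ge e^{-Ck\log n}$. For $\theta\in\mathcal D$, (14) gives
$$
\mathbb E_0|\log\Lambda_n(\theta)|\le n\int|\log(p_\theta/\bar p)|\,\bar p\le1/n .
$$
By the inequalities of Jensen and Markov, $\int\Lambda_n\,d\Pi\ge e^{-1}\Pi(\mathcal D)$ with probability at least $1-1/n$.

*Numerator.* Cover $\mathcal A=\{\theta:h(p_\theta,\bar p)>\epsilon_n\}$ by at most $e^{Ck\log n}$ sup-norm balls of radius $n^{-3}$ with centres $\theta_l\in\mathcal A$. On the $l$th ball, $p_\theta\le g_l:=p_{\theta_l}+Ckn^{-3}e^{-c\|y\|^2}$, and
$$
\int\sqrt{g_l\bar p}\le1-\epsilon_n^2/2+C\sqrt k\,n^{-3/2}\le1-\epsilon_n^2/4 .
$$
As in Zhang (2009), the arithmetic–geometric mean inequality gives
$$
\mathbb E_0\prod_i\sqrt{(g_l/\bar p)(Y_i)}\le\Big(\int\sqrt{g_l\bar p}\Big)^n\le e^{-n\epsilon_n^2/4}.
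$$
Hence $\mathbb E_0\sup_{\mathcal A}\Lambda_n^{1/2}\le e^{Ck\log n-n\epsilon_n^2/4}$. A probability is at most its square root, so for large $n$
$$
\mathbb E_0\Pi(\mathcal A\mid Y^{(n)})\le\frac1n+e^{Ck\log n-n\epsilon_n^2/4}\le\frac2n.\qquad∎
$$

### A.5 Proof of Lemma 5

Put $a=s/(16n)$ and $b=1/(8\sqrt n)$. For a finite positive measure $\rho$ on $\Phi$, the hypothesis gives
$$
\Big|\int g\,(p_{\rho,\Gamma^{(\lambda)}}-p_{\rho,\Gamma^{(0)}})\Big|\le\rho(\Phi)\big(a|g|_\Phi+b\|g\|_*\big).
$$
Apply the Hahn–Banach theorem to the subspace $\{(P_g\circ F,g)\}$ of $C(\Phi)\times L^2(p_*)$. We obtain a signed measure $\nu$ of total variation at most $a\rho(\Phi)$, and a function $S$ with $\|S\|_*\le b\rho(\Phi)$, such that
$$
p_{\rho,\Gamma^{(\lambda)}}-p_{\rho,\Gamma^{(0)}}=p_{\nu,\Gamma^{(0)}}+Sp_* . \tag{15}
$$
Integrating shows that $\nu(\Phi)=-\int Sp_*$. Replace $\nu$ by $\nu-\nu(\Phi)\delta_{\varphi_-}$ and centre $S$. This preserves (15) and the bound on $S$. The positive and negative parts $\nu^\pm$ now have equal mass, at most $a\rho(\Phi)$.

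Start from $\rho_0=\delta_{\varphi_-}$. Given $\rho_l$, let $\nu_l$ be the associated measure and put $\rho_{l+1}=\nu_l^-$. The measures
$$
\rho_0+\sum_{l\ge0}\nu_l^+\qquad\text{and}\qquad\rho_0+\sum_{l\ge0}\nu_l^-=\sum_{l\ge0}\rho_l
$$
have the same mass, at most $1/(1-a)$. Normalise them to probability measures $\mu^{(0)}$ and $\mu^{(1)}$, respectively. Each gives mass at least $1-a$ to $\varphi_-$. Summing (15) over $l$ gives
$$
p_{\mu^{(1)},\Gamma^{(\lambda)}}-p_{\mu^{(0)},\Gamma^{(0)}}=\overline S\,p_*,\qquad\|\overline S\|_*\le b .
$$
Since $p_{\mu^{(0)},\Gamma^{(0)}}\ge p_*/2$, the $\chi^2$-divergence between these densities is at most $2b^2=1/(32n)$. Their $n$-fold products are therefore within $\frac12(e^{1/32}-1)^{1/2}<1/8$ in total variation.

Let the row $X_i$ have ones in positions $1$ and $i+1$ and zeros elsewhere. Draw the $\varphi_i$ independently from $\mu^{(0)}$ or from $\mu^{(1)}$, and put
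$$
\beta=(\varphi_-,\ \varphi_1-\varphi_-,\dots,\varphi_n-\varphi_-,\ 0,\dots,0)^\top .
$$
By Markov's inequality, $\beta$ has more than $s$ non-zero entries with probability at most $na/s=1/16$.

For any estimator, the probabilities of an error of at least $\lambda/2$ under the two priors sum to at least $7/8$. After discarding the non-sparse draws, they still sum to at least $3/4$. The maximal risk is thus at least $(3/8)(\lambda/2)\ge\lambda/6$. ∎

### A.6 Proof of Lemma 6

Normalise $\|g\|_*=1$ and write $T=T_N$. If $|g|_\Phi>e^{-NT^2}$, the claim follows from (6), so assume the opposite inequality.

The function $x\mapsto P_g((1+x_1)^{-1},\dots,(1+x_m)^{-1})$ has an expansion $\sum_{k\in\mathbb N^m}c_kx^k$ on the open unit polydisc. By (6), it is bounded on each compact subset, uniformly in $g$. Put $u_0=\varphi_-/4$ and $d_k=c_ke^{-2u_0k\cdot\tau}$. Cauchy's estimates give $|d_k|\le Ce^{-u_0k\cdot\tau}$, and
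$$
P_g(F(2u_0+\mathrm iv))=\sum_kd_ke^{-\mathrm i(k\cdot\tau)v}. \tag{16}
$$

On the half-plane $\operatorname{Re}z\ge u_0$, we have $|P_g\circ F|\le C$. The Green potential
$$
\mathcal G(z)=\int_\Phi\log\Big|\frac{z+t-2u_0}{z-t}\Big|\,dt
$$
is bounded and continuous on this half-plane, harmonic off $\Phi$, and zero on the boundary line. The maximum principle for subharmonic functions that are bounded above therefore gives
$$
\log|P_g\circ F|\le C-cNT^2\mathcal G .
$$
At $z=2u_0+\mathrm iv$ we have $|z+t-2u_0|^2-|z-t|^2=4u_0(t-u_0)$, so $\mathcal G(z)\ge c/(1+v^2)$. Hence (16) is $O(e^{-cN})$ for $|v|\le T$. The same holds for its partial sum over $\|k\|_\infty\le N$, because the tail is $O(e^{-cN})$.

Ingham's (1936) inequality states that a trigonometric sum $\Sigma$ with coefficients $d_k$ and real frequencies separated by at least $2\pi/T$ satisfies
$$
\sum_k|d_k|^2\le CT^{-1}\int_{-T}^T|\Sigma(v)|^2dv,
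$$
with an absolute constant $C$. It applies to our partial sum by the definition of $T_N$. Together with the tail bound, it gives $\sup_k|d_k|\le Ce^{-cN}$.

The power series is consequently $O(e^{-cN})$ on the polydisc $\{|x_j|\le e^{-3u_0\tau_j}\}$. This polydisc contains a fixed neighbourhood of $\{(e^{-\tau_j\varphi})_j:\varphi\in\Phi\}$, and Cauchy's estimates conclude the proof. ∎

## Appendix B. A useful lemma

Here $\Delta$ denotes the Laplacian in $z=u+\mathrm iv$, and $b$, $K$, $\chi$ are as in Appendix A.3.

**Lemma B1.** *For large $N$, there is a smooth function $W\ge0$ on $\mathcal O=\{z:|1+e^{-z}|>N^{-2m}\}$ such that $W=0$ for $|z|\ge K$, $W\ge1$ for $\operatorname{dist}(z,\Phi)\le1$, and*
$$
\Delta W\le C(\log N)^8K^{-2-b}.
$$

*Proof.* Put $H=(\log N)^2$, $S=H^4+|z|^2$ and
$$
\psi=2H+4\log|2\cosh(z/2)|-\sqrt{H^2+u^2}.
$$
The middle term is harmonic on $\mathcal O$ and equals $2|u|+4\log|1+e^{-|u|-\mathrm iv}|$. On $\mathcal O$, the last modulus lies between $N^{-2m}/e$ and $2$. Therefore
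$$
|u|+H/2\le\psi\le|u|+3H,\qquad\Delta\psi=-H^2(H^2+u^2)^{-3/2}. \tag{17}
$$

Fix $a\in(b,1)$. We first show that $V=(\psi/S)^a$ is superharmonic on $\mathcal O$. Since $\Delta\log S\ge0$ and $|z|^2\le S$,
$$
\frac{\Delta V}{aV}\le\frac{\Delta\psi}{\psi}-(1-a)\frac{\|\nabla\psi\|^2}{\psi^2}+\frac{4a}S\Big(1-\frac{u\,\partial_u\psi+v\,\partial_v\psi}{\psi}\Big). \tag{18}
$$

Suppose that $|u|\ge C_0H$, with $C_0\ge3$. Then $\operatorname{sign}(u)\,\partial_u\psi\ge1-Ce^{-|u|}$ and $|\partial_v\psi|\le Ce^{-|u|}$. By (17), the right side of (18) is at most
$$
-\frac{1-a}{16u^2}+\frac{12H}{|u|^3}+\frac{Ce^{-|u|}}{u^2}.
$$
This is negative for a sufficiently large fixed $C_0$ and all large $N$.

Suppose instead that $|u|\le C_0H$. The first term of (18) is then at most $-c/H^2$. With $x=\|\nabla\psi\|/\psi$, the other two sum to at most
$$
-(1-a)x^2+4x/\sqrt S+4/S\le C/S\le C/H^4 .
$$
So $\Delta V\le0$ in this case too.

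Now let $\theta=b/a\in(0,1)$, $\chi_K=\chi(|z|/K)$ and $W=H^4\chi_K^2V^\theta$. Using $\Delta V\le0$ and then completing the square,
$$
\begin{aligned}
\Delta W&\le H^4V^\theta\Big(\Delta(\chi_K^2)+4\theta\chi_K\|\nabla\chi_K\|\,\|\nabla\log V\|-\theta(1-\theta)\chi_K^2\|\nabla\log V\|^2\Big)\\
&\le CH^4V^\theta\big(|\Delta(\chi_K^2)|+\|\nabla\chi_K\|^2\big).
\end{aligned}
$$
The last bracket is $O(K^{-2})$ and vanishes outside $K/2\le|z|\le K$. On that annulus, $V^\theta=(\psi/S)^b\le CK^{-b}$. This proves the bound on $\Delta W$.

Finally, points within distance $1$ of $\Phi$ belong to $\mathcal O$. For large $N$ they satisfy $\chi_K=1$ and $\psi/S\ge H^{-4}$, so $W\ge1$ there. ∎
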